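# Doubly Logarithmic Mode Counts for Acoustic Particle Manipulation in One-Dimensional Standing Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllability studies of ideal one-dimensional acoustic channels have used either the first $N$ resonance modes or randomly selected ones. We ask how many modes are needed when they are chosen by design. Under mode mixing, we show that $\log_2\log_2N+O(\log\log\log N)$ of the first $N$ modes steer any number of particles with distinct positive mobilities between any two configurations in the interval $(1/(2N),1/2)$. No set of fewer than $\log_2\log_2N-3$ modes can do so. For a fixed number $n$ of particles, we also show that $(\log\log(1/\varepsilon))^{O(n^2)}$ modes make all but a fraction $\varepsilon$ of the states locally controllable as $\varepsilon\to0$, and that $(n-o(1))\log_2\log_2(1/\varepsilon)$ modes are necessary. Consecutive modes require at least order $1/\varepsilon$, and Wendel's formula for random modes predicts order $\log(1/\varepsilon)$.

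**Keywords:** Acoustic manipulation, Controllability analysis, Mode selection

## I. Introduction

Resonant sound fields move small particles without contact. Experiments show that several particles can be steered individually by combining resonance modes [1], [2]. Every mode has to be identified and calibrated, so the number of modes is a natural measure of the cost of a controller.

Wu, Perticarari and Baasch [3] studied an ideal one-dimensional channel actuated by its first $N$ modes. They showed that the reachability sets of two different particles become dense in each quadrant as $N\to\infty$. They also found by simulation that ten modes make 80% of the two-particle states locally controllable. In a sequel [4], the same authors proved that the uncontrollable fraction is $1/N$ for one particle and observed that it is about $n/N$ for $n$ particles. For $k$ randomly selected modes, their data follow Wendel's formula [5], which gives the fraction $2^{1-k}\sum_{j<n}\binom{k-1}{j}$. This decays exponentially in $k$.

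A related problem suggests that exponential decay might be the limit. Dou et al. [6] asked how rarely $k$ cosines with integer frequencies can all have the same sign, and the answer is $4^{-k+o(k)}$ [7], [8]. The acoustic forces are sines, however, and we show that for sines the answer is doubly exponentially small.

We obtain two sets of results for the model of [3].

- For particles with distinct positive mobilities, we determine the least number of modes that gives global controllability on $(1/(2N),1/2)^n$ under mode mixing. It is $\log_2\log_2N+O(\log\log\log N)$, uniformly in $n$, and this count can be achieved with no mode above $N$ (Theorem 1).
- For local controllability we prove a doubly exponential lower bound on the uncontrollable fraction (Theorem 2). For fixed $n$, we construct a set of $O_n((\log\log(1/\varepsilon))^{2n^2+n-1})$ modes that makes every state at distance at least $\varepsilon$ from the walls and symmetry hyperplanes locally controllable (Theorem 3). The local mode count is determined to leading order only for $n=1$.

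The lower bounds adapt an argument of Hensley [9], Lagarias and Ziegler [10] and Pikhurko [11] for interior points of lattice polytopes, where doubly exponential examples go back to Zaks, Perles and Wills [12]. To our knowledge, the two constructions are new.

*Notations:* We write $\lg=\log_2$, $\mathrm I_N=\{1,\dots,N\}$ and $e(t)=e^{2\pi\mathrm it}$. The distance from $t$ to the nearest integer is $\|t\|$, and $\mathbb T=\mathbb R/\mathbb Z$. The convex hull and interior of a set are denoted by $\mathrm{co}$ and $\mathrm{int}$. The *length* of a polynomial is the sum of the absolute values of its coefficients.

## II. Modeling and Problem Formulation

### A. The system with a prescribed mode set

Following [3], we consider $n$ non-interacting particles at positions $x_i\in[0,1]$. Mode $u$ generates the velocity field

$$f_u(x)=\big(A_1u\sin(2\pi ux_1),\dots,A_nu\sin(2\pi ux_n)\big)^\top .$$

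We call the constants $A_i$ the *mobilities*, and assume $A_i>0$ throughout. A *mode set* $U$ is a nonempty finite set of positive integers. Mode mixing gives the control system

$$\dot x=\sum_{u\in U}\omega_u(t)f_u(x),\qquad \omega_u\ge0,\quad \sum_{u\in U}\omega_u=1. \tag{1}$$

No particle can cross $0$ or $1/2$, so global controllability is studied in $(0,1/2)^n$.

### B. Two measures of performance

Let $D_N=(1/(2N),1/2)^n$. If $U\subseteq\mathrm I_N$, no mode pushes a particle at $1/(2N)$ to the left, and trajectories cannot leave $D_N$. We define $k_n(N)$ as the least size of a mode set, not necessarily contained in $\mathrm I_N$, with which (1) steers every state of $D_N$ to every other in finite time.

As in [3], a state $x$ is *locally controllable* if $0\in\mathrm{int}\,\mathrm{co}\{f_u(x):u\in U\}$. Let $\mu_n(U)$ be the volume of the set of states in $[0,1]^n$ that are not locally controllable. By the separation theorem, $x$ fails to be locally controllable exactly when some nonzero $c\in\mathbb R^n$ satisfies

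$$\sum_{i=1}^nc_i\sin(2\pi ux_i)\ge0\qquad\text{for all }u\in U. \tag{2}$$

In particular, $\mu_n(U)$ does not depend on the mobilities.

**Remark 1.** For $U=\mathrm I_N$, condition (2) has a nonzero solution as soon as one particle is within $1/(2N)$ of a wall. Hence $\mu_n(\mathrm I_N)\ge1-(1-1/N)^n$. For $n=2$ and $N=10$ this is 19%, which accounts for nearly all of the loss reported in [3].

## III. Global Controllability Analysis

### A. One-way points

A point at which all modes push in the same direction can be crossed in that direction only. Such points are described by the set

$$P(U)=\{x\in\mathbb T:\ \sin(2\pi ux)>0\text{ for all }u\in U\}.$$

Call $\mathrm{dist}(ux,\tfrac12\mathbb Z)$ the *depth* of mode $u$ at $x$. The next proof is a version of the jump argument of [9]–[11].

**Lemma 1.** *Let $|U|=k$. There is $x\in P(U)$ whose depths $\alpha_1\ge\dots\ge\alpha_k$ satisfy*

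$$\alpha_1\cdots\alpha_j\ge2^{-2^{j+3}}\qquad(1\le j\le k).$$

*Proof.* The set $P(U)$ is open and contains all small positive $x$. The product of the depths vanishes on its boundary, so it attains a maximum at some $x\in P(U)$. Number the modes $u_1,\dots,u_k$ by decreasing depth at $x$. Put $\Pi_j=\alpha_1\cdots\alpha_j$ and $\Pi_0=1$.

Fix $0\le j<k$. The pigeonhole principle gives an integer $q$ with

$$1\le q\le\prod_{i\le j}\Big\lceil\frac{2j}{\alpha_i}\Big\rceil\le\frac{2^{j(j+1)}}{\Pi_j},\qquad \|2qu_ix\|\le\frac{\alpha_i}{2j}\quad(i\le j).$$

For $j=0$ we take $q=1$.

Suppose that $(2q+1)\alpha_{j+1}\le1/4$, and replace $x$ by $(2q+1)x$. For $i\le j$, the sine stays positive and the depth is multiplied by at least $1-1/(2j)$. For $i>j$, we have $u_ix\equiv\alpha_i$ or $\frac12-\alpha_i\pmod 1$. Since $2q+1$ is odd, the sine stays positive and the depth is multiplied by $2q+1\ge3$. The product of the depths thus grows by a factor of at least $3/2$, contradicting maximality.

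Therefore $\alpha_{j+1}>1/(12q)$. With $L_j=-\lg\Pi_j$, this gives $L_{j+1}\le2L_j+4+j+j^2$. Consequently

$$2^{-j}L_j\le\sum_{i\ge0}(4+i+i^2)2^{-i-1}=8. \qquad\blacksquare$$

We also need the standard estimate for Bohr sets [13]. For $0<\theta_i\le1$,

$$\mathrm{meas}\{y\in\mathbb T:\ \|u_iy\|<\theta_i\text{ for all }i\}\ge\theta_1\cdots\theta_k. \tag{3}$$

Indeed, by averaging over $z\in\mathbb T^k$, one of the sets $\{y:\|u_iy-z_i\|<\theta_i/2\text{ for all }i\}$ has at least this measure. Subtracting one of its elements moves it into the set in (3).

Take $\theta_i=\alpha_i$ and translate by the point of Lemma 1. We obtain

$$\mathrm{meas}\,P(U)\ge2^{-2^{k+3}}. \tag{4}$$

### B. A sparse subset of the first $N$ modes

The construction rests on the following observation. Suppose that the phases of some modes are known to be small and nonnegative. An integer relation among the frequencies, even one with large coefficients, then holds for the phases as real numbers and not just modulo one. This forces the phases to be smaller still, which permits larger coefficients in the next relation. Each relation costs one mode.

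Fix $d\ge2$. Define integers $b_{j,i}$, for $j\ge1$ and $0\le i\le d$, by

$$b_{j,d}=1,\qquad b_{1,i}=2,\quad b_{j+1,i}=b_{j,0}\,b_{j,i+1}\quad(0\le i<d).$$

Choose $K\ge1$ and an integer $r$ with $1\le r\le r_K:=\sum_{i=1}^db_{K,i}$. Set $u_K=r$ and $u_{K+1}=\dots=u_{K+d-1}=1$. The remaining frequencies are given by the continued-fraction type recursion

$$u_j=\sum_{i=1}^db_{j,i}u_{j+i},\qquad j=K-1,\dots,1. \tag{5}$$

The sequence $u_j$ is non-increasing. Let $V$ consist of the nonzero numbers among

$$1,\quad u_1,\dots,u_K,\quad 2u_1,3u_1,\dots,2du_1,\quad u_1\pm u_i\ \ (2\le i\le d).$$

Then $|V|\le K+4d-2$, and the largest mode is $N'=2du_1$.

**Lemma 2.** *If $0<x<1/2$ and $\sin(2\pi ux)\ge0$ for all $u\in V$, then $x\le1/(2N')$. Moreover, $N'\ge b_{K,0}$.*

*Proof.* Let $t_j$ be the fractional part of $u_jx$. By hypothesis, $t_j\in[0,1/2]$.

Suppose that $t_1\in\{0,1/2\}$. The sines at the frequencies $u_1+u_i$ and $u_1-u_i$ are then opposite, so both vanish. Hence $2u_ix\in\mathbb Z$ for $i\le d$. Since $b_{j,d}=1$, relation (5) extends this to all $i\le K+d-1$. This gives $2x\in\mathbb Z$, which is false.

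If $1/(4d)<t_1<1/2$, the least integer $j$ with $jt_1>1/2$ satisfies $j\le2d$ and $jt_1<1$. Mode $ju_1$ excludes this. Thus $0<t_1\le1/(4d)$. For $2\le i\le d$, mode $u_1-u_i$ excludes $t_1-t_i\in(-1/2,0)$, so $t_i\le t_1$. We have proved the case $j=1$ of

$$b_{j,i}\,t_{j+i}\le\frac1{2d}\qquad(0\le i<d). \tag{6}$$

Assume (6) for some $j<K$. The sum $\sum_{i=1}^db_{j,i}t_{j+i}$ is nonnegative and at most $\frac{d-1}{2d}+\frac12<1$. By (5), it is congruent to $t_j$ modulo one. Hence

$$t_j=\sum_{i=1}^db_{j,i}t_{j+i}. \tag{7}$$

Each term on the right is at most $t_j\le1/(2db_{j,0})$. This is (6) for $j+1$.

So (6) holds for $j=K$. Since $t_{K+1}=\dots=t_{K+d-1}=x$, we get $rx\le\frac{d-1}{2d}+x<1$, and thus $t_K=rx$. Comparing (5) and (7) now gives $t_j=u_jx$ for every $j$. In particular $u_1x\le1/(4d)$, which is the first claim.

The point $x=1/(2N')$ satisfies the hypothesis. For this point, (6) gives $x\le t_K\le1/(2db_{K,0})$, which proves the second claim. $\blacksquare$

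**Remark 2.** For $d=2$, $K=5$ and $r=33$, we obtain the eleven modes

$$1,\ 33,\ 265,\ 1093,\ 2451,\ 3544,\ 5995,\ 8446,\ 11990,\ 17985,\ 23980,$$

with $\mu_1(V)=1/23980$. The first eleven modes give $1/11$, and Wendel's formula gives $1/1024$.

For $d=2$, the quantity $\lg b_{K,0}$ grows like the Fibonacci numbers. To match the base $2$ in (4), we let $d$ grow slowly.

**Lemma 3.** *Let $N\ge16$ and $\ell=\lg\lg N$. There is a set $U_N$ with $\{1,2,3\}\subseteq U_N\subseteq\mathrm I_N$ and $|U_N|\le\ell+4\lg\ell+10$ such that every $x\in(1/(2N),1/2)$ satisfies $\sin(2\pi ux)<0$ for some $u\in U_N$.*

*Proof.* Take $d=\lfloor\lg\ell\rfloor+1$ and put $F_j=\lg b_{j,0}$. Unrolling the definition of $b_{j,i}$ gives

$$F_j=2^{j-1}\quad(j\le d),\qquad F_j=F_{j-1}+\dots+F_{j-d}\quad(j>d).$$

Let $\lambda=2(1-2^{-d})$. Then $\lambda^d(2-\lambda)=2(1-2^{-d})^d\ge1$, which is equivalent to $\lambda^d\le1+\lambda+\dots+\lambda^{d-1}$. By induction, $F_j\ge\lambda^{j-1}$.

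List the admissible pairs $(K,r)$ in lexicographic order. The first has $N'=2d\le N$, and $N'$ tends to infinity by Lemma 2. For fixed $K$, the number $N'$ is an affine function of $r$ with nonnegative coefficients. The pairs $(K,r_K)$ and $(K+1,1)$ give the same $N'$. So $N'$ at most doubles from one pair to the next, and some pair has $N/2<N'\le N$.

For this pair, put $U_N=V\cup\{2,3,N\}$. Lemma 2 covers $x>1/(2N')$, and mode $N$ covers $1/(2N)<x\le1/(2N')$.

It remains to count the modes. From $b_{K,0}\le N$ we get $(K-1)\lg\lambda\le\ell$. Since $\lg\lambda\ge1-2^{1-d}$ and $2^d>\ell$,

$$K-1\le\ell(1+2^{2-d})\le\ell+4.$$

Hence $|U_N|\le K+4d+1\le\ell+4\lg\ell+10$. $\blacksquare$

### C. The mode count of a multi-particle system

**Theorem 1.** *Let $n\ge1$, and let the mobilities be positive and pairwise distinct. For $N\ge16$,*

$$\lg\lg N-3\ \le\ k_n(N)\ \le\ \lg\lg N+4\lg\lg\lg N+10.$$

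*The set $U_N\subseteq\mathrm I_N$, which depends neither on $n$ nor on the mobilities, steers every state of $(0,1/2)^n$ to every state of $D_N$ under mode mixing.*

*Proof.* For the lower bound, let $|U|=k$. At a point of $P(U)\cap(0,1/2)$, all modes push to the right. If $x\in P(U)\cap(1/2,1)$, all modes push to the left at $1-x$. By (4), the one-way points in $(0,1/2)$ have measure at least $2^{-2^{k+3}}$. Controllability on $D_N$ requires all of them to lie in $(0,1/(2N)]$. Hence $2^{k+3}\ge\lg(2N)$.

For the upper bound we use $U_N$ and pass through $p=(1/3,\dots,1/3)$.

*Step 1: approaching $p$.* The weights $\omega_1=2/3+v$ and $\omega_2=1/3-v$, with $|v|<1/3$, give $\dot x_i=A_i(h(x_i)+vg(x_i))$, where

$$h(y)=\tfrac23\sin(2\pi y)\,(1+2\cos2\pi y),\qquad g(y)=\sin2\pi y-2\sin4\pi y.$$

The function $h$ is positive on $(0,1/3)$ and negative on $(1/3,1/2)$. With $v=0$, every state of $(0,1/2)^n$ therefore converges to $p$.

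*Step 2: moving near $p$.* The linearization at $p$ is

$$\dot y_i=A_i\big(-2\pi y_i+\tfrac{3\sqrt3}2v\big).$$

Up to nonzero row and column factors, its Kalman matrix is the Vandermonde matrix of the $A_i$, so it is invertible. The classical linear test [14, Thm. 3.8] states that a $C^1$ system with controllable linearization at an equilibrium is small-time locally controllable there with small controls. Thus $p$ has a neighborhood $O$ in which any state can be steered to any other.

*Step 3: reaching the target.* It suffices to steer a given target $z\in D_N$ into $O$ in reversed time. Let $y^*>1/(2N)$ be the supremum of $\min_ix_i$ over the states reachable from $z$ in reversed time.

Suppose that $y^*\le1/6$. By Lemma 3, some mode $u\in U_N$ is negative at $y^*$. Let $\zeta^-<y^*<\zeta^+$ be the adjacent zeros of that mode. Take a reachable state with $\min_ix_i>\zeta^-$, and apply $u$ in reversed time. The particles below $\zeta^+$ converge to $\zeta^+$, and the others remain at or above $\zeta^+$. The minimum eventually exceeds $y^*$, a contradiction.

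We can therefore bring all particles into $(1/6,1/2)$. On this interval, mode $3$ in reversed time attracts every particle to $1/3$. The state thus enters $O$. $\blacksquare$

**Remark 3.** The proof of the lower bound also applies to approximate steering. By the Filippov–Ważewski theorem [15], trajectories of (1) are uniform limits, on bounded time intervals, of trajectories that play one mode at a time. Both bounds of Theorem 1 therefore also hold for approximate controllability by pure mode switching.

## IV. Local Controllability Analysis

The global mode count is independent of $n$ to leading order. We now show that the local count must grow with $n$, but that it is still bounded by a power of $\log\log(1/\varepsilon)$.

### A. A lower bound for all mode sets

**Theorem 2.** *Every set $U$ of $k$ modes satisfies*

$$\lg\frac1{\mu_n(U)}\le20\,kn^2\,2^{k/n}.$$

*Thus, for fixed $n$ and $\varepsilon\to0$, the inequality $\mu_n(U)\le\varepsilon$ requires $k\ge(n-o(1))\lg\lg(1/\varepsilon)$. For $n=1$ this is sharp: for all sufficiently large $k$,*

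$$k-4\lg k-11\ \le\ \lg\lg\frac1{\inf_{|U|\le k}\mu_1(U)}\ \le\ k+3. \tag{8}$$

*Proof.* Put $r=\lceil k/n\rceil$ and $\gamma=2^{-2^{r+3}}$. Apply Lemma 1 to $U$. Call the resulting point $x_1$, and let $G_1$ consist of its $r$ deepest modes. Repeat with $U\setminus G_1$ to obtain $x_2$ and $G_2$, and so on. If fewer than $r$ modes remain, take all of them, and if none remain, choose $x_i$ arbitrarily.

This partitions $U$ into $G_1,\dots,G_n$. For $u\in G_i$, we have $\sin(2\pi ux_i)\ge4\gamma$, and $\sin(2\pi ux_j)>0$ for $j<i$. Therefore

$$\sum_{j=1}^n\gamma^{j-1}\sin(2\pi ux_j)\ge4\gamma^i-\sum_{j>i}\gamma^{j-1}\ge2\gamma^n.$$

Now add to each $x_j$ any $y_j$ with $\|uy_j\|<\gamma^n/8$ for all $u\in U$. The sum changes by less than $\pi\gamma^n/2$, so (2) still holds. By (3),

$$\mu_n(U)\ge(\gamma^n/8)^{kn}.$$

This gives the first claim, since $kn(n2^{r+3}+3)\le10kn^22^r$ and $r\le k/n+1$.

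The right-hand inequality in (8) follows from (4). For the left-hand one, Lemma 3 and the reflection $x\mapsto1-x$ give $\mu_1(U_N)=1/N$. Take $N=2^{2^\ell}$ with $\ell=\lfloor k-4\lg k-10\rfloor$. $\blacksquare$

The number $\mu_1(U)$ is the measure of the set where all the sines have the same sign. Thus (8) is the sine counterpart of the rate $4^{-k+o(k)}$ in [7], [8].

### B. Sparse sign tests for exponential sums

With several particles, the terms in (2) can cancel, and the argument of Lemma 2 no longer applies. We use an induction on the number of terms instead.

An *$m$-term sum* is an expression

$$s(w)=\sum_{l=1}^ma_le(wy_l),\qquad w\in\mathbb Z,$$

with $a_l\in\mathbb C$ and $y_l\in\mathbb T$. Zero coefficients and repeated frequencies are allowed, and we put $|s|_1=\sum_l|a_l|$. Given a set $W$ of positive integers, we say that $s$ is *$\delta$-signed on $W$* if $s(w)$ and $-s(-w)$ lie within distance $\delta$ of $[0,\infty)$ for every $w\in W$.

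The following lemma says that such a sum is small at $0$, even for a very sparse $W$. Write $L(\varepsilon)=1+\lg\lg(1/\varepsilon)$ and $\nu_m=m(m+1)/2-1$.

**Lemma 4.** *For each $m\ge1$ there is $E_m\ge1$ with the following property. For $0<\varepsilon\le1/2$, there is a set $W_m(\varepsilon)$ of at most $E_mL(\varepsilon)^{\nu_m}$ positive integers, none larger than $\varepsilon^{-E_m}$, such that every $m$-term sum that is $\delta$-signed on $W_m(\varepsilon)$ satisfies*

$$|s(0)|\le\varepsilon|s|_1+\varepsilon^{-E_m}\delta. \tag{9}$$

The proof uses two further lemmas. The first gives a fixed accuracy, and the second raises the accuracy to a power.

**Lemma 5.** *Given $m$ and $\beta>0$, there is $R$ such that every $m$-term sum that is $\delta$-signed on $\mathrm I_R$ satisfies $|s(0)|\le\beta|s|_1+\delta$.*

*Proof.* For $R$ large in terms of $m$ and $\beta$, Dirichlet's theorem gives $w\in\mathrm I_R$ with $|e(wy_l)-1|\le\beta$ for all $l$. Then $|s(\pm w)-s(0)|\le\beta|s|_1$. So $s(0)$ is within $\beta|s|_1+\delta$ of both $[0,\infty)$ and $(-\infty,0]$. One of these two distances equals $|s(0)|$. $\blacksquare$

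In the rest of this subsection, $C$ denotes constants that depend only on $m$.

**Lemma 6.** *Let $m\ge2$, and assume Lemma 4 for $m-1$. There are $\tau>0$ and $\beta_1\in(0,1/2]$, depending only on $m$, with the following property. For $0<\beta\le\beta_1$, there are sets of integers $Q\subseteq[0,1/\beta]$ and $Z\subseteq[1,1/\beta]$, with $|Q|\le C$ and $|Z|\le CL(\beta)^{\nu_{m-1}}$, such that*

$$|s(0)|\le\beta^{1+\tau}$$

*whenever $s$ is an $m$-term sum with $|s|_1=1$ that is $\beta^2$-signed on $Z$ and satisfies $|s|\le2^m\beta$ on $Q$.*

*Proof.* Let $E=E_{m-1}$, $\kappa=2(2E+1)(m^2+2)$ and $\tau=\kappa^{-m-1}$. Define scales $\rho_i=\beta^{\tau\kappa^i}$ for $0\le i\le m$. Thus $\rho_{i+1}=\rho_i^\kappa$ and $\rho_m=\beta^{1/\kappa}$. For $0\le i<m$, put

$$\eta_i=\rho_i^{m^2+2},\qquad M_i=\lceil\rho_i^{-\kappa/2}\rceil=\lceil\eta_i^{-(2E+1)}\rceil.$$

Take

$$Z=\bigcup_{i<m}W_{m-1}(\eta_i),\qquad Q=\{jM_i+j':\ 0\le i,j<m,\ 0\le j'\le m^2\}.$$

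We have $\eta_i\ge\beta$ and $\eta_i^{-E}\le M_i\le2\beta^{-1/(2\kappa)}$. So these sets satisfy the stated bounds when $\beta_1$ is small.

*Step 1: clustering the frequencies.* For each $i$, join $l$ and $l'$ if $\|y_l-y_{l'}\|\le\rho_i$, and consider the connected components. These $m+1$ partitions of $\mathrm I_m$ successively refine one another. Hence the partitions for some $i<m$ and $i+1$ coincide.

Call their classes *clusters*, and write $\rho,\eta,M$ for $\rho_i,\eta_i,M_i$. Frequencies in different clusters are more than $\rho$ apart. Frequencies in the same cluster are within $m\rho^\kappa$ of each other.

*Step 2: isolating a cluster.* Let $J$ be a cluster, and let $s_J$ be the part of $s$ with $l\in J$. Put $z_l=e(y_l)$ and $q(z)=\prod_{l\notin J}(z-z_l)$. The polynomial

$$1-\prod_{l\in J}\Big(1-\frac{q(z)}{q(z_l)}\Big)=\sum_{j'=0}^{m^2}\pi_{j'}z^{j'}$$

equals $1$ at $z_l$ for $l\in J$, and $0$ at the other $z_l$. Its length is at most $C\rho^{-m^2}$, because $|q(z_l)|\ge\rho^m$ for $l\in J$. Since $s_J(w)=\sum_{j'}\pi_{j'}s(w+j')$, the bound on $Q$ yields

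$$|s_J(jM)|\le\Gamma:=C\rho^{-m^2}\beta\qquad(0\le j<m). \tag{10}$$

As $\rho\ge\beta^{1/\kappa^2}$, we have $m\Gamma<1$ for small $\beta_1$. If all clusters were singletons, (10) with $j=0$ would give $|s|_1<1$. There are therefore at most $m-1$ clusters.

*Step 3: replacing a cluster by one term.* Choose a frequency $y_J$ in $J$. For $l\in J$, write $y_l=y_J+\xi_l$ with $|\xi_l|\le m\rho^\kappa$, and put $\zeta_l=e(M\xi_l)$. For small $\beta_1$ we have $2\pi|M\xi_l|\le1/4$, so $|\zeta_l-1|\le1/4$.

Let $|w|\le M$. Using the principal branch, the function $\phi(\zeta)=\zeta^{w/M}-1$ is analytic and bounded by $|w|/M$ on the disc $|\zeta-1|\le1/2$. It satisfies $\phi(\zeta_l)=e(w\xi_l)-1$.

By Cauchy's formula on the boundary of this disc, the divided differences of $\phi$ at the nodes $\zeta_l$ are at most $C|w|/M$, even when nodes coincide. Newton's interpolation formula thus gives a polynomial of degree less than $m$ and length at most $C|w|/M$ that agrees with $\phi$ at every $\zeta_l$. Since $|\sum_{l\in J}a_l\zeta_l^j|=|s_J(jM)|$, estimate (10) implies

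$$|s_J(w)-s_J(0)e(wy_J)|=\Big|\sum_{l\in J}a_l\phi(\zeta_l)\Big|\le\frac{C\Gamma|w|}M. \tag{11}$$

*Step 4: applying the induction hypothesis.* The sum $\tilde s(w)=\sum_Js_J(0)e(wy_J)$ has at most $m-1$ terms. It satisfies $\tilde s(0)=s(0)$ and $|\tilde s|_1\le m\Gamma$.

For $w\in W_{m-1}(\eta)$ we have $w/M\le\eta^{E+1}$. By (11), $\tilde s$ is $(\beta^2+C\Gamma\eta^{E+1})$-signed on this set. Lemma 4 for $m-1$, together with $\beta\le\eta^{E+1}$, gives

$$|s(0)|\le m\Gamma\eta+\eta^{-E}\beta^2+C\Gamma\eta\le C\rho^2\beta.$$

For small $\beta_1$, this is at most $\rho_0\beta=\beta^{1+\tau}$. $\blacksquare$

*Proof of Lemma 4.* For $m=1$ we have $|s(0)|=|s|_1$, and Lemma 5 with $\beta=1/2$ gives $|s(0)|\le2\delta$. Let $m\ge2$, and assume the lemma for $m-1$.

*Construction.* Starting from the constant $\beta_1$ of Lemma 6, set $\beta_{p+1}=\beta_p^{1+\tau}$. Let $K\ge0$ be least with $\beta_{K+1}\le\varepsilon$, so that $K\le CL(\varepsilon)$. For $1\le p\le K$, let $Q_p$ and $Z_p$ be the sets of Lemma 6 for $\beta_p$. Let $Z_0=\mathrm I_R$ be the set of Lemma 5 for $\beta_1/2$.

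We define sets $S_p$ downwards from $S_{K+1}=\emptyset$. Let $B_p$ denote the set of sums of at most $m-1$ elements of $S_p$, allowing repetitions and the empty sum. Put

$$g_p=1+\max B_{p+1}\quad(0\le p\le K),\qquad S_p=S_{p+1}\cup g_pQ_p\quad(1\le p\le K),$$

and define

$$W_m(\varepsilon)=\bigcup_{p=0}^K\{g_pw\pm v:\ w\in Z_p,\ v\in B_{p+1}\}.$$

All these integers are positive, because $v<g_p$.

*Size.* We have $|B_p|\le(CK+1)^{m-1}$. Hence

$$|W_m(\varepsilon)|\le CL(\varepsilon)^{m+\nu_{m-1}}=CL(\varepsilon)^{\nu_m}.$$

Also $g_K=1$ and $g_{p-1}\le mg_p/\beta_p$. The numbers $\lg(1/\beta_p)$, for $p\le K$, increase geometrically and stay below $\lg(1/\varepsilon)$. Therefore

$$\max W_m(\varepsilon)\le2Rm^K\prod_{p=1}^K\beta_p^{-1}\le\varepsilon^{-C}.$$

*Verification of (9).* By homogeneity, assume $|s|_1=1$. We may also assume $\delta\le\beta_1\varepsilon^2/2$, since otherwise (9) is trivial for large $E_m$. Then $\delta\le\beta_1/2$, and $\delta\le\beta_p^2$ for $1\le p\le K$.

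For $v\in B_{p+1}$, consider $s_{p,v}(w)=s(v+g_pw)$. This is an $m$-term sum with $|s_{p,v}|_1=1$. It is $\delta$-signed on $Z_p$, because both $g_pw+v$ and $g_pw-v$ belong to $W_m(\varepsilon)$ for $w\in Z_p$.

We claim that $|s|\le\beta_p$ on $B_p$ for $1\le p\le K+1$. For $p=1$, this is Lemma 5 applied to $s_{0,v}$.

Assume the claim for some $p\le K$. Let $T_h$ denote translation by $h$. For any $h_1,\dots,h_m\in S_p$, the operator

$$\prod_{l=1}^m\big(T_{h_l}-e(h_ly_l)\big)$$

annihilates $s$, since its $l$-th factor annihilates the $l$-th term. Expanding it writes $s(h_1+\dots+h_m)$ as a combination of $2^m-1$ values of $s$ on $B_p$, with coefficients of modulus one. So $|s|\le2^m\beta_p$ at every sum of at most $m$ elements of $S_p$.

In particular, $|s_{p,v}|\le2^m\beta_p$ on $Q_p$ for every $v\in B_{p+1}$. Lemma 6 gives $|s(v)|\le\beta_{p+1}$, which proves the claim.

Finally, $B_{K+1}=\{0\}$, so $|s(0)|\le\beta_{K+1}\le\varepsilon$. $\blacksquare$

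### C. Regions of locally controllable states

If $2x_i\in\mathbb Z$, or if $x_i\pm x_j\in\mathbb Z$ with $i\ne j$, then (2) has a nonzero solution for every mode set. These hyperplanes generalize the walls and symmetry lines of [3]. A sparse mode set can confine all failures to a thin neighborhood of them.

**Theorem 3.** *For each $n$ there is a constant $C_n$ with the following property. For $0<\varepsilon\le1/4$, there is a mode set $U$ with*

$$|U|\le C_n\big(\lg\lg(1/\varepsilon)\big)^{2n^2+n-1},\qquad\max U\le\varepsilon^{-C_n},$$

*for which every state satisfying*

$$\|x_i+x_j\|\ge\varepsilon\quad(i\le j),\qquad\|x_i-x_j\|\ge\varepsilon\quad(i<j) \tag{12}$$

*is locally controllable. In particular, $\mu_n(U)\le2n^2\varepsilon$.*

*Proof.* Let $m=2n$ and

$$U=\{mw\pm v:\ w\in W_m(\varepsilon^m/m),\ 0\le v<m\}.$$

The bounds on $U$ follow from Lemma 4, since $\nu_{2n}=2n^2+n-1$.

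Suppose that $x$ satisfies (12) and that $c$ satisfies (2). The function $s(w)=\sum_ic_i\sin(2\pi wx_i)$ is an $m$-term sum with frequencies $\pm x_i$ and $|s|_1=\sum_i|c_i|$. It is odd and nonnegative on $U$. Hence, for $0\le v<m$, the sum $w\mapsto s(v+mw)$ is $0$-signed on $W_m(\varepsilon^m/m)$. Lemma 4 gives

$$|s(v)|\le\frac{\varepsilon^m}m|s|_1\qquad(0\le v<m).$$

By (12), the $m$ points $z_l=e(\pm x_i)$ are at least $4\varepsilon$ apart. Each Lagrange polynomial $\prod_{l'\ne l}(z-z_{l'})/(z_l-z_{l'})$ therefore has length at most $\varepsilon^{1-m}$. Its coefficients express $a_l$ as a linear combination of $s(0),\dots,s(m-1)$, so $|a_l|\le\varepsilon|s|_1/m$. Summing over $l$ gives $|s|_1\le\varepsilon|s|_1$. Thus $c=0$, and $x$ is locally controllable.

Each of the $n^2$ conditions in (12) fails on a set of volume $2\varepsilon$. This gives the last claim. $\blacksquare$

**Remark 4.** Fix $n$. Theorems 2 and 3 give a constant $c_n>0$ such that, for all sufficiently large $k$,

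$$2^{-20kn^22^{k/n}}\ \le\ \inf_{|U|\le k}\mu_n(U)\ \le\ \exp\Big(-\exp\big(c_nk^{1/(2n^2+n-1)}\big)\Big).$$

The upper bound decays faster than $\exp(-k^a)$ for every $a$, and hence faster than Wendel's formula.

## V. Conclusion

In the ideal one-dimensional model, designed mode sets can be far smaller than consecutive ones, or than Wendel's formula predicts for random ones. For particles with distinct positive mobilities, the number of modes needed for global controllability on $D_N$ under mode mixing is $\lg\lg N+O(\lg\lg\lg N)$, whatever the number of particles. For fixed $n$, the number needed for local controllability on a fraction $1-\varepsilon$ of the states lies between $(n-o(1))\lg\lg(1/\varepsilon)$ and a fixed power of $\lg\lg(1/\varepsilon)$. Whether the first power suffices for $n\ge2$ remains open.

These results count distinct frequencies. They do not bound the steering time, and they do not remove the need for a high mode near the walls. The constructions also use exact integer relations between wavenumbers, and their behavior under perturbed mode shapes is left for future work.
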